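# Action-Manipulation Attacks That Promote the Worst Arm: Optimal Attacks and Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who replaces the actions of a bandit algorithm can promote any arm except the worst at logarithmic cost. We ask what an attacker must know, and how much it must pay, to promote the worst arm. Against UCB and Thompson sampling, a simple rule that knows neither the means nor the horizon $T$ succeeds at cost $\Theta(T^{2/3}\log^{1/3}T)$. No attack has a smaller leading constant. An attacker who knows $T$ does as well against every algorithm for bounded rewards that explores no more than UCB. Without knowledge of $T$, the answer changes. We give an algorithm that, with high probability, coincides with UCB when there is no attack, yet forces every horizon-free attacker to pay a linear cost, even one who knows all the means.

**Index Terms:** stochastic bandits, action manipulation, UCB, Thompson sampling, unknown horizon.

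## I. Introduction

Bandit algorithms make repeated decisions in recommendation, advertising and communication systems, where other parties may want to steer them. It is therefore useful to know which decisions an adversary can force and at what price.

Most existing work lets the adversary alter rewards. In particular, [2], [3] force a target arm at logarithmic cost. For UCB and Thompson sampling, [4] lowers this to order $\sqrt{\log T}$, and not knowing the horizon costs at most $\log\log T$ factors. Bounded rewards are treated in [5] and, for offline attacks, in [6]. For adversarial bandits, [7] promotes a target of minimal reward by giving it a vanishing advantage, an idea we also use. Arms that subsidize their own rewards are studied in [8]. On the defense side, [9] shows that a user who is not told the budget can be driven to linear regret by a budget comparable to its own regret, and [10] detects attacks with a homogeneity test.

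Liu and Lai [1] introduced attacks that replace the user's action instead. Their attack redirects non-target selections to the worst arm, so it cannot promote the worst arm itself. For that case they prove that a logarithmic budget cannot make UCB select the target more than $T-\mathcal O(T^\alpha)$ times, where $\alpha<9/(64K)$. As we recall it, the journal version of [1] also bounds the cost of an oracle strategy from below by order $T^{2/3}\log^{1/3}T$. That analysis is absent from the arXiv text, but we do not claim this order of lower bound as new.

In this paper, we ask whether the worst arm can actually be promoted at sublinear cost, and what the attacker must know to do it. This is the most damaging target, and with two arms it is the only harmful one.

We first give the *two-for-one attack* and prove that it is optimal among all attacks, including the leading constant, against both UCB and Thompson sampling. For UCB we also determine how many selections each budget buys. A logarithmic budget buys $\Theta(\log^{3/2}T/\sqrt{\log\log T})$, which replaces the bound $T-\mathcal O(T^\alpha)$.

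We then study defenses. Against an attacker who knows $T$, the price can be raised only by exploring more, and we determine the trade-off. Against an attacker who does not, the price can be made linear with no extra exploration. The reason is specific to action manipulation: every reward level that the attacker displays can be matched by a real arm, so the user need never settle for less.

Section II sets up the problem, Section III treats attacks, Section IV treats defenses, and Section V concludes. All proofs are in the appendices.

## II. Model

There are $K\ge2$ arms with $\sigma^2$-sub-Gaussian rewards and means $\mu_i$. In round $t$ the user *selects* $I_t$. The attacker sees $I_t$ and the past, and *executes* an arm $I_t^0$. Both then observe a fresh reward $r_t$ from arm $I_t^0$. The attack cost is $C(T)=|\{t\le T:I_t^0\ne I_t\}|$.

The target $K$ is the unique worst arm, and $i_O$ is a best arm. Put
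$$x_i=\mu_i-\mu_K,\qquad D=x_{i_O},\qquad d=\min_{i<K}x_i>0 .$$
An attack is *horizon-free* if it is one strategy for the infinite sequence of rounds. It is *horizon-aware* if it may depend on $T$. Asymptotic statements are for a fixed instance.

Let $N_i(t)$ count the selections of $i$ up to round $t$, and let $C_i(t)$ count those that were attacked. Let $\hat\mu_i(t)$ and $\bar x_i(t)$ be the averages of $r_s$ and $x_{I_s^0}$ over the selections of $i$. When we discuss round $t$, these quantities and $C$, written without an argument, are evaluated at $t-1$. Every executed arm has $0\le x_{I_s^0}\le D$, so
$$0\le\bar x_i\le D,\qquad N_i(\bar x_i-x_i)\le DC_i,\qquad N_i(\ell-\bar x_i)\le \ell C_i\ \text{ if }0<\ell\le x_i. \tag{1}$$

The two standard users first select arms $1,\dots,K$ in order. Afterwards, UCB maximizes
$$U_i=\hat\mu_i+b_t(N_i),\qquad b_t(n)=\sqrt{c\log t/n}.$$
Here $c>0$ is arbitrary, and [1] takes $c=9\sigma^2$. Thompson sampling (TS) maximizes $V_i=\hat\mu_i+\sigma Z_{i,t}/\sqrt{N_i}$, with independent standard normal $Z_{i,t}$. In statements about TS we set $c=2\sigma^2/3$.

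The optimal cost will be
$$\Psi(T)=3\left(\frac{(K-1)\,c\,T^2\log T}{4D^2}\right)^{1/3}.$$

## III. Attack and Cost Analysis

### A. Attack strategy

The attacker can make the other arms look as bad as the target, but no worse. To break the tie, it must sometimes *boost* the target by executing a better arm in its place.

The following calculation motivates our rule. Lifting the target by $\ell$ for $T$ rounds takes about $T\ell/D$ boosts. UCB then selects each other arm about $c\log T/\ell^2$ times, and those selections must also be attacked. By the AM–GM inequality, for all $N,\ell,z>0$,
$$\frac{N\ell}{D}+\frac{(K-1)z}{\ell^2}\ge3\left(\frac{(K-1)zN^2}{4D^2}\right)^{1/3}. \tag{2}$$
Equality holds when the first term is twice the second. This ratio involves no unknown parameter, so the attacker can simply grant two boosts per non-target selection.

We use one of two quotas:
$$Q=2\sum_{i<K}N_i\quad\text{(basic)},\qquad Q=2(K-1)\max_{i<K}N_i+N_K^{2/3}\quad\text{(padded)}.$$

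**Algorithm 1: Two-for-one attack.** Start with $B=0$. In each round:

1. If $I_t\ne K$, execute arm $K$.
2. If $I_t=K$ and $B\ge Q$, do not attack.
3. If $I_t=K$ and $B<Q$, increase $B$ by one and boost. Execute the least executed non-target arm if it has fewer than $\sqrt B$ executions. Otherwise execute the non-target arm whose executions have the highest average reward.

The algorithm uses none of $\mu_i$, $\sigma$, $c$ and $T$.

### B. Cost analysis

For $\delta\in(0,1)$, let $h(n)=4\sigma^2\log\big(4K\log_2^2(2n)/\delta\big)$ and $\mathrm{CB}(n)=\sqrt{h(n)/n}$. Define the event
$$\mathcal E=\{\,|\hat\mu_i(t)-\mu_K-\bar x_i(t)|\le \mathrm{CB}(N_i(t))\text{ whenever }N_i(t)\ge1\,\}.$$

**Lemma 1.** For every user and every attack, $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof:* See Appendix A.

Let $\eta_t=\sqrt{h(t)/(c\log t)}$, which tends to zero. Let $t_0$ be the least integer above $K$ such that $\eta_t\le1/2$ for all $t\ge t_0$. On $\mathcal E$, in every round $t>K$,
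$$\bar x_i+(1-\eta_t)b_t(N_i)\le U_i-\mu_K\le\bar x_i+(1+\eta_t)b_t(N_i). \tag{3}$$

**Theorem 1.** Run Algorithm 1 against UCB with either quota, or against TS with the padded quota. Almost surely,
$$T-N_K(T)\le C(T)\le(1+o(1))\,\Psi(T).$$

*Proof:* See Appendix B.

For the ten-armed instance simulated in [1], with $\sigma=0.1$, $D=0.9$ and $T=10^7$, the formula for UCB evaluates to $\Psi(T)\approx0.022\,T$.

### C. No attack is cheaper

For later use we analyze a family of rules that contains UCB. Suppose $R_t\le\mu_{i_O}$ on $\mathcal E$, and the user selects by
$$L_t=\max\{R_t,\max_iU_i\},\qquad F_i=N_i(L_t-U_i),\qquad I_t\in\arg\min_iF_i. \tag{4}$$
UCB is the case $R_t=-\infty$.

**Lemma 2.** Under (4) and on $\mathcal E$, fix a round $t\ge t_0$. Put $\ell=L_t-\mu_K$, $\nu=(1-\eta_t)^2c\log t/\ell^2$, $m=|\{i:x_i\ge\ell\}|$ and $\bar C=C+c\log t/D^2$.

(a) If $x_i\ge\ell$, then $C_i\ge\nu$.

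(b) If the selected arm $j$ has $x_j<\ell$, then
$$C\ge\frac{N_j}{D}\Big(\ell-x_j-(1+\eta_t)b_t(N_j)\Big)+m\nu .$$

(c) If $N_K\ge36\bar C$, then $\ell-\frac32b_t(N_K)\ge\frac14b_t(\bar C)$.

*Proof:* See Appendix C.

The next theorem allows the attacker to know everything except future randomness.

**Theorem 2.** Consider any attack.

(a) Under (4) and on $\mathcal E$, for all $T$,
$$N_K(T)\le t_0+\frac{36c\log T}{D^2}+36\,C(T)+\frac{4D\,C(T)^{3/2}}{\sqrt{c\log(C(T)+2)}}.$$

(b) For every $\epsilon\in(0,1)$ there is an $n_0$, independent of the attack and of $T$, such that under (4) and on $\mathcal E$,
$$N_K(T)\ge\max\Big\{n_0,\frac{(1+\epsilon)c\log T}{D^2}\Big\}\ \Longrightarrow\ C(T)\ge(1-\epsilon)\,\Psi(N_K(T)).$$

(c) Under TS, for every $\epsilon\in(0,1)$ and uniformly over attacks,
$$\mathbb P\big(C(T)\le(1-\epsilon)\Psi(T),\ N_K(T)\ge(1-\epsilon/2)T\big)\to0 .$$

*Proof:* See Appendix D.

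Thus the padded attack is asymptotically optimal against TS and against every UCB constant at once. For UCB we obtain the value of every budget.

**Corollary 1.** Let the user run UCB, let $A=A(T)\ge0$, and put
$$N^*=\max\{c\log T/D^2,\ \min\{T,\Psi^{-1}(A)\}\}.$$
Fix $\epsilon\in(0,1)$. Any attack of cost at most $A$ has $N_K(T)\le(1+\epsilon)N^*$ with probability tending to one. Some such attack has $N_K(T)\ge(1-\epsilon)N^*$ with probability tending to one. As $A\to\infty$,
$$\Psi^{-1}(A)\sim\frac{2\sqrt2\,D\,A^{3/2}}{9\sqrt{(K-1)c\log A}}.$$

*Proof:* See Appendix D.

For $K=2$, the regret $\sum_{t\le T}(\mu_{i_O}-\mu_{I_t^0})$ is within $DC(T)$ of $DN_K(T)$. Unmodified UCB therefore has regret $\mathcal O(\log T+C(T)^{3/2})$ on $\mathcal E$ without being told the budget, and the exponent is exact. By [9], no such guarantee is possible under reward manipulation.

## IV. Robust Algorithms and Analysis

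### A. Attackers who know the horizon

Suppose there is no attack and $\mathcal E$ holds. Then $U_{i_O}\ge\mu_{i_O}$ from round $t_0$ on. So an arm with gap $\Delta=\mu_{i_O}-\mu_i>0$ is selected by UCB in a round $t\in[t_0,T]$ only if $\Delta\le(1+\eta_T)b_T(N_i)$. Hence
$$N_i(T)\le t_0+(1+\eta_T)^2c\log T/\Delta^2. \tag{5}$$
Any guarantee of this kind can be turned into an attack.

**Theorem 3.** Let the reward distributions lie in a class closed under mixtures, such as all distributions on $[0,1]$. Suppose that on every unattacked instance from this class, with probability at least $1-\delta$, the user selects each arm of gap $\Delta>0$ at most $f_T(\Delta)$ times in $T$ rounds. Then for every $p\in(0,1]$ there is an attack such that, with probability at least $1-\delta-T^{-2}$,
$$T-N_K(T)\le C(T)\le(K-1)f_T(pD)+pT+\sqrt{T\log T}.$$
If $D$ is replaced by the average of $x_1,\dots,x_{K-1}$, the attack needs no knowledge of the means.

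*Proof:* See Appendix E.

With $f_T$ from (5) and $p=2\Psi(T)/(3T)$, the cost is at most $(1+o(1))\Psi(T)$. So no algorithm satisfying (5) on such a class is more expensive to attack than UCB, even in the constant. Taking $p=(\log T/T)^{1/3}$ gives the same order of cost to an attacker who knows only $T$.

Additional exploration does raise the price.

**Theorem 4.** Fix $\theta\in(0,1/2)$ and run UCB with the bonus $\tilde b_t(n)=\max\{b_t(n),\sigma n^{-\theta}\}$. On $\mathcal E$, (5) holds without attack after adding $(2\sigma/\Delta)^{1/\theta}$ to its right side. On $\mathcal E$, uniformly over attacks,
$$N_K(T)=\mathcal O\big(\log T+C(T)^{1+\theta}\big).$$
In the setting of Theorem 3, no user with $f_T(\Delta)=\mathcal O(\Delta^{-2}\log T+\Delta^{-1/\theta})$ achieves a smaller exponent.

*Proof:* See Appendix E.

### B. Attackers who do not know the horizon

An attack of sublinear cost must let the target's advantage fade. Our defense remembers the highest reward level it has ever certified.

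**Algorithm 2: Ratchet UCB.** Run UCB before round $t_0$, with $R_t=-\infty$. In each round $t\ge t_0$, set
$$R_t=\max\Big\{R_{t-1},\ \max_i\big(\hat\mu_i-\mathrm{CB}(N_i)\big)\Big\}$$
and select by (4).

By (1), $R_t\le\mu_{i_O}$ on $\mathcal E$ under any attack of any cost. This would be false under reward manipulation. If every index falls below $R_t$, the user knows that the best arm has been suppressed. It then selects the arm with the smallest total shortfall.

The running maximum is one side of the test in [10]. The use of a known attainable reward level appears in [11], and count-weighted shortfalls appear in [12]. Here the attack itself supplies the level.

**Lemma 3.** On $\mathcal E$, suppose Algorithm 2 selects an arm $j$ in a round with $R_t\ge\mu_j+\gamma$, where $\gamma>0$. Then
$$N_j\le2DC/\gamma+9c\log t/\gamma^2.$$

*Proof:* See Appendix F.

Once the record has passed an arm, that arm can be promoted only at a linear price. It remains to show that any profitable attack pushes the record past the worst arm. Let $\tau$ be the first round $t\ge t_0$ in which the target is selected with $N_K\ge36\bar C$. Put
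$$\Lambda=1+\frac{D^2C(\tau-1)}{c\log\tau},$$
and put $\Lambda=1$ if there is no such round. This random variable is finite and does not depend on $T$.

**Theorem 5.** On $\mathcal E$, Algorithm 2 has the following properties.

(a) Without attack, it makes the same selections as UCB.

(b) Under any horizon-free attack, simultaneously for all $T$,
$$N_K(T)\le t_0+36\sqrt\Lambda\;C(T)+144\,\Lambda\,\frac{c\log T}{D^2}.$$
In particular, along any sequence of horizons with $C(T)=o(T)$, we have $N_K(T)=o(T)$.

*Proof:* See Appendix F.

For rewards in $[0,1]$, with $\sigma=1/2$, Theorems 2 and 3 both apply to Algorithm 2. Against this one user, promoting the worst arm therefore costs $(1+o(1))\Psi(T)$ if the attacker knows $T$, and $\Omega(T)$ if it does not. The constant in $\Omega(T)$ depends on the attack, and Theorem 3 with a small fixed $p$ shows that it must.

## V. Conclusion

We have determined the asymptotic cost of promoting the worst arm against UCB and Thompson sampling, and attained it with an attack that has no tuning parameters. Against a prepared user, the attacker can do without the means but needs the horizon. Like the defense in [1], Algorithm 2 is guaranteed with probability $1-\delta$. It does not stop the promotion of a better target whose mean the record never passes.

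## Appendix A: Proof of Lemma 1

Fix $i$ and let $S_t=\sum_{s\le t,\,I_s=i}(r_s-\mu_{I_s^0})$. The executed arm is chosen before its reward is drawn, so $\exp(\lambda S_t-\lambda^2\sigma^2N_i(t)/2)$ is a supermartingale. Ville's inequality with $\lambda=\pm y/(2^k\sigma^2)$ gives
$$\mathbb P\big(\exists t:N_i(t)\le2^k,\ |S_t|\ge y\big)\le2\exp\big(-y^2/(2^{k+1}\sigma^2)\big).$$
Take $y^2=2^{k+1}\sigma^2\log(4Kk^2/\delta)$. The sum over $i$ and $k\ge1$ is at most $\pi^2\delta/12$. Finally, $y^2\le nh(n)$ whenever $2^{k-1}\le n<2^k$. ∎

## Appendix B: Proof of Theorem 1

Let $G(k)$ be the sum of $x_{I_s^0}$ over the first $k$ boosts. Non-target arms are executed only in boosts, so drawing their rewards in advance defines $G(k)$ for all $k$. Each such arm is executed infinitely often, and only $\mathcal O(\sqrt k)$ of the first $k$ boosts are forced. By the strong law, $G(k)/k\to D$ almost surely. Moreover,
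$$G(k)\ge dk,\qquad \bar x_K=G(B)/N_K,\qquad\bar x_i=0\quad(i<K).$$

Since $\delta$ is arbitrary, we may work on $\mathcal E$. Put $n=\Psi(T)/(3(K-1))$, so that
$$b_T(n)=2(K-1)nD/T. \tag{6}$$
Every non-target selection is attacked, and $C(T)\le3(K-1)\max_{i<K}N_i(T)+T^{2/3}+1$. It suffices to prove $\max_{i<K}N_i(T)\le(1+o(1))n$. Fix $\epsilon\in(0,1/2]$.

**UCB.** Suppose that, for arbitrarily large $T$, some round $t\le T$ selects a non-target arm whose count is at least $(1+\epsilon)n$. Take the first such round, and write $u(t)$ for $U_K-\mu_K$ in round $t$. Since $t\ge n\to\infty$, (3) gives
$$u(t)\le(1+o(1))\,b_t(n)/\sqrt{1+\epsilon}. \tag{7}$$

If $B\ge2(K-1)n$, then (6) gives $u(t)\ge G(B)/T\ge(1-o(1))b_T(n)$. This contradicts (7).

Suppose instead that $B<2(K-1)n$. By (3) and (7), $N_K\ge n$ and $dB/N_K\le u(t)=o(1)$. Hence there is a last round $s<t$ in which the target was selected without a boost, and
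$$N_K(s-1)\ge N_K-B-1=(1-o(1))N_K.$$
Every round strictly between $s$ and $t$ is a boost or a non-target selection. So $t-s=\mathcal O(n)=\mathcal O(s)$ and $\log s\sim\log t$. Since $G$ is increasing, (3) now gives $u(s)\le(1+o(1))u(t)$.

In round $s$ the quota was met, so $2\sum_{j<K}N_j(s-1)\le B<2(K-1)n$. Some non-target arm therefore had count below $n$. The target was preferred to it, so $u(s)\ge(1-\eta_s)b_s(n)=(1-o(1))b_t(n)$. This again contradicts (7).

**TS.** We use a standard counting bound. Let adapted events $A_t$ have conditional probabilities $p_t$, and put $X_v=\sum_{t\le v}\mathbf 1_{A_t}$ and $P_v=\sum_{t\le v}p_t$. Both $e^{X_v-2P_v}$ and $e^{P_v/2-X_v}$ are supermartingales. Hence, with probability at least $1-2T^{-2}$,
$$P_v/2-2\log T\le X_v\le2P_v+2\log T\quad\text{for all }v. \tag{8}$$

Let $\bar\Phi$ be the standard normal tail. In round $t$, the event $V_K>\mu_K>\max_{i<K}V_i$ has conditional probability at least $\bar\Phi(\sqrt{h(t)}/\sigma)^K$. This is not summable, so $N_K(t)\to\infty$ by the conditional Borel–Cantelli lemma. By induction, the padded quota maintains $B\ge N_K^{2/3}$. Thus $\bar x_K\ge dN_K^{-1/3}$.

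Let $A_t$ be the event that round $t$ selects a non-target arm whose count is already at least $(1+\epsilon)n$. By Borel–Cantelli, (8) holds for these events for all large $T$. Let $s$ and $v$ be the first rounds after which the largest non-target count reaches $(1+\epsilon)n$ and $(1+2\epsilon)n$. Suppose $v\le T$. Then $X_v\ge\epsilon n-1$, and $p_t=0$ for $t\le s$. For $s<t\le v$ and any $y>0$, comparing the samples with $\mu_K+y$ gives
$$p_t\le\bar\Phi\Big(\frac{\sqrt{N_K}(\bar x_K-y)-\sqrt{h(N_K)}}{\sigma}\Big)+K\,\bar\Phi\Big(\frac{y\sqrt{(1+\epsilon)n}-\sqrt{h(T)}}{\sigma}\Big).$$

First take $y=\bar x_K/2$. The positive terms in the numerators are at least of order $N_K^{1/6}$ and $(\log T)^{1/6}$. So $p_t=o(1)$ uniformly, and the first $6Kn$ rounds after $s$ contribute $o(n)$ to $P_v$.

There are at most $3Kn$ non-target selections up to round $v$, and the quota exceeds $2(K-1)n$ after round $s$. So $B\ge2(K-1)n$ in all the remaining rounds. By (6), $\bar x_K\ge(1-o(1))b_T(n)T/N_K$ in those rounds. Now take $y=(1-\epsilon/4)b_T(n)$. For large $T$, the first numerator is at least $T^{1/6}$ and the second is at least $\sqrt{(1+\epsilon/5)c\log T}$. Since $c/(2\sigma^2)=1/3$, these rounds contribute $\mathcal O(T^{2/3-\epsilon/15})=o(n)$.

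Thus $P_v=o(n)$ while $X_v\ge\epsilon n-1$, contradicting (8). ∎

## Appendix C: Proof of Lemma 2

By (3), $\ell>0$. If $x_i\ge\ell$, then (1) and (3) give
$$0\le F_i\le\ell C_i-(1-\eta_t)\sqrt{cN_i\log t}=\ell\big(C_i-\sqrt{\nu N_i}\big).$$
Since $N_i\ge\max\{C_i,1\}$, this proves (a). It also gives $F_i\le D(C_i-\nu)$.

For the selected arm, (1) and (3) give
$$F_j\ge N_j\big(\ell-x_j-(1+\eta_t)b_t(N_j)\big)-DC_j.$$
If $m=0$, then $L_t>\mu_{i_O}\ge R_t$. So $L_t=\max_iU_i$ and $F_j=0$, which proves (b). If $m\ge1$, then $F_j\le F_{i_O}\le D(C_{i_O}-\nu)$. Adding (a) for the other $m-1$ arms, none of which is $j$, proves (b).

For (c), either $\ell>D\ge b_t(\bar C)$, or (a) gives $\bar C\ge\nu\ge c\log t/(4\ell^2)$. In both cases $\ell\ge b_t(\bar C)/2$. Finally, $N_K\ge36\bar C$ gives $\frac32b_t(N_K)\le\frac14b_t(\bar C)$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Part (a).** Consider the last round $t\le T$ that selects the target. The claim is immediate if there is none, if $t<t_0$, or if $N_K<36\bar C$. Otherwise Lemma 2(b) and (c) give
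$$N_K\le\frac{4DC}{b_t(\bar C)}\le4C+\frac{4DC^{3/2}}{\sqrt{c\log t}}.$$
Now use $t\ge N_K+2\ge C+2$ and the monotonicity of $C^{3/2}/\sqrt{\log(C+2)}$.

**Part (b).** Suppose there is a sequence of counterexamples with $N_K(T)\to\infty$. In each, consider the last round $t\le T$ that selects the target. Then $C=o(N_K)$, $t>N_K$ and $\eta_t\to0$.

If $\ell>D$, Lemma 2(b) gives
$$D\le o(1)+(1+\eta_t)b_t(N_K)\le o(1)+D/\sqrt{1+\epsilon},$$
which is impossible. So $\ell\le D$, and Lemma 2(a) gives $\nu\le C=o(N_K)$. Equivalently, $b_t(N_K)=o(\ell)$. Lemma 2(b) becomes
$$C\ge(1-o(1))N_K\ell/D+m\nu .$$
This forces $\ell\to0$, so eventually $m=K-1$. By (2), $C\ge(1-o(1))\Psi(N_K)$, a contradiction.

**Part (c).** Assume $\mathcal E$, the bound (8) for $A_t=\{I_t\ne K\}$, and $|Z_{i,t}|\le\log T$ for all $i$ and $t\le T$. These hold together with probability at least $1-\delta-o(1)$. We show that they exclude the event in (c) for large $T$. This suffices because $\delta$ is arbitrary.

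Suppose that event occurs, and let $v\le T$ be the last round that selects the target. Call a round $t\le v$ *late* if $N_K\ge(1-\epsilon)T$. There are at least $\epsilon T/2-1$ late rounds, including $v$. In a late round put
$$\ell=\frac{DC_K}{(1-\epsilon)T}+T^{-2/5}=o(1).$$
Then $V_K\le\mu_K+\ell$ whenever $Z_{K,t}\le\log T$.

A non-target arm with $N_i\ge2\Psi(T)$ has $\bar x_i\ge d/2$, and hence $V_i\ge\mu_K+d/2-o(1)$. No such arm exists in round $v$. So $X_v\le2K\Psi(T)$.

Next, apply (2) with $N=(1-\epsilon)T$ and $z=(1-\epsilon/2)c\log T$. If every $i<K$ had $C_i\ge z/\ell^2$ in some late round, we would get
$$C\ge(1-\epsilon)^{2/3}(1-\epsilon/2)^{1/3}\Psi(T)-T^{3/5}/D>(1-\epsilon)\Psi(T).$$
So in each late round some $i<K$ has $C_i<z/\ell^2$. By (1), $\sqrt{N_i}(\ell-\bar x_i)\le\ell\sqrt{C_i}\le\sqrt z$. Therefore
$$p_t\ge\tfrac12\,\bar\Phi\big((\sqrt z+\sqrt{h(T)})/\sigma\big)=T^{-1/3+\epsilon/6-o(1)}.$$
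Thus $P_v\ge T^{2/3+\epsilon/6-o(1)}$, contradicting (8). ∎

**Corollary 1.** The upper bound follows from (b), since $\delta$ is arbitrary and $\Psi(\lambda N)\ge\lambda^{2/3}\Psi(N)$ for $\lambda\ge1$.

If $N^*=c\log T/D^2$, do not attack. For large $T$, some round $t\in(T/2,T]$ selects an arm whose count is at least $T/(4K)$. On $\mathcal E$, that arm has index at most $\mu_{i_O}+o(1)$. By (3), $(1-\eta_t)b_t(N_K)\le D+o(1)$, so $N_K\ge(1-o(1))N^*$.

Otherwise run Algorithm 1 until the budget is spent. By Theorem 1, with probability tending to one the budget lasts $\lceil(1-\epsilon/2)N^*\rceil$ rounds, and all but $o(N^*)$ of them select the target. The formula for $\Psi^{-1}$ follows from $\log\Psi^{-1}(A)\sim\frac32\log A$. ∎

## Appendix E: Proofs of Theorems 3 and 4

**Theorem 3.** Execute $K$ whenever a non-target arm is selected. When $K$ is selected, execute $i_O$ with probability $p$, independently, and otherwise execute $K$. The user's observations have exactly the law of an unattacked instance from the class. In that instance $K$ is best and every other arm has gap $pD$.

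So there are at most $(K-1)f_T(pD)$ non-target selections with probability at least $1-\delta$. By Hoeffding's inequality, there are at most $pT+\sqrt{T\log T}$ boosts with probability at least $1-T^{-2}$. For the last claim, boost with a uniformly random non-target arm. ∎

**Theorem 4.** Inequality (3) remains true with $\tilde b_t$. Without attack, a selection in a round $t\in[t_0,T]$ requires $\Delta\le(1+\eta_T)\tilde b_T(N_i)$, which gives the first claim.

Now suppose the target is selected in a round $t\ge t_0$ under attack, and put $\ell=U_K-\mu_K$. By (1) and (3),
$$N_K\le2DC/\ell\qquad\text{or}\qquad\tilde b_t(N_K)\ge\ell/3. \tag{9}$$
If $\ell>D$, this gives $N_K\le2C+9c\log t/D^2+(3\sigma/D)^{1/\theta}$.

If $\ell\le D$, then $U_{i_O}\le U_K$ and (1) give $\ell C_{i_O}\ge\frac12N_{i_O}\tilde b_t(N_{i_O})$. Since $n\tilde b_t(n)$ increases and $\tilde b_t(n)$ decreases, we get $\ell\ge\frac12\tilde b_t(C)\ge\frac\sigma2C^{-\theta}$. Since $n^\theta\tilde b_t(n)$ is nonincreasing, (9) yields $N_K\le4DC^{1+\theta}/\sigma+6^{1/\theta}C$.

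For optimality, apply Theorem 3 with $p=T^{-\theta/(1+\theta)}$. It obtains $T-o(T)$ target selections at cost $\mathcal O(T^{1/(1+\theta)})$. ∎

## Appendix F: Proofs of Lemma 3 and Theorem 5

**Lemma 3.** We have $\ell-x_j\ge\gamma$, so Lemma 2(b) gives $N_j\gamma\le DC+\frac32\sqrt{cN_j\log t}$. One of the two terms on the right is at least $N_j\gamma/2$. ∎

**Theorem 5.** Without attack, $U_{i_O}\ge\mu_{i_O}\ge R_t$ for $t\ge t_0$. So (4) is the UCB rule, which proves (a).

For (b), suppose first that $\tau$ exists, and consider round $\tau$. If $L_\tau=R_\tau$, then $R_\tau-\mu_K=\ell$. Otherwise $L_\tau=U_K$, and
$$R_\tau\ge\hat\mu_K-\mathrm{CB}(N_K)\ge L_\tau-\tfrac32b_\tau(N_K).$$
In both cases Lemma 2(c) gives
$$R_\tau-\mu_K\ge\tfrac14b_\tau(\bar C)=\frac{D}{4\sqrt\Lambda}.$$
The record never decreases. By Lemma 3, every target selection in a round $t\ge\tau$ has
$$N_K\le8\sqrt\Lambda\,C+144\Lambda c\log t/D^2.$$
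Every other target selection in a round $t\ge t_0$ has $N_K<36(C+c\log t/D^2)$, by the definition of $\tau$. Applying these bounds to the last target selection up to round $T$ proves (b). ∎

## References

[1] G. Liu and L. Lai, "Action-manipulation attacks against stochastic bandits: Attacks and defense," arXiv:2002.08000; journal version in *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] K.-S. Jun, L. Li, Y. Ma, and X. Zhu, "Adversarial attacks on stochastic bandits," *NeurIPS*, 2018.

[3] F. Liu and N. Shroff, "Data poisoning attacks on stochastic bandits," *ICML*, 2019.

[4] S. Zuo, "Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses," *AISTATS*, 2024.

[5] A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti, "Saving stochastic bandits from poisoning attacks via limited data verification," *AAAI*, 2022.

[6] Q. Zeng, M. Poon, X. Dai, Q. Zhang, and J. Zuo, "Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards," arXiv:2610.10000, 2026.

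[7] Y. Ma and Z. Zhou, "Adversarial attacks on adversarial bandits," *ICLR*, 2023.

[8] Z. Feng, D. C. Parkes, and H. Xu, "The intrinsic robustness of stochastic bandits to strategic manipulation," *ICML*, 2020.

[9] J. He, D. Zhou, T. Zhang, and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," *NeurIPS*, 2022.

[10] Z. Wang, H. Wang, and H. Wang, "Stealthy adversarial attacks on stochastic multi-armed bandits," arXiv:2402.13487, 2024.

[11] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," *COLT*, 2013.

[12] A. Tamatsukuri and T. Takahashi, "Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function," *BioSystems*, vol. 180, 2019.
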